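# Deciding Permissible Knowledge Pooling: A Dichotomy for Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong calls an act of knowledge sharing permitted when it leaves its receiver with an ideal epistemic transition. This paper asks whether one can decide if a group can reach an epistemic goal by permitted acts. The model is finite, the agents speak in turn over the private channels of a fixed network, and they may design their messages freely and choose among them nondeterministically. We classify all tree networks. If the tree has no path through five agents, the problem is decidable for all goals in the language of individual knowledge. On every other tree it is $\Sigma^0_1$-complete, even when the goal only says which individuals must learn which facts, and no computable function bounds the number of acts needed. On two-connected networks, decidability follows from known results on private computation.

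## 1 Motivation

A group has been told what its members must find out and what they must not. Can it comply? If so, how long must it talk?

Dong [10] gives a logic for checking an exchange of knowledge against such norms. Its *knowledge resolution* passes everything known along a line of agents and back. An act of sharing is *permitted* if the receiver still has an ideal transition afterwards. As Dong observes, a full resolution may be forbidden. The agents must then look for a more discreet conversation.

**Example 1.1 (Two Watch Lists).** Registry $a$ knows whether an applicant is on one list ($p$), and registry $b$ knows whether he is on another ($q$). A bank $c$ can talk to both, and must learn whether he is on both lists. It must not collect two negative answers, since one would suffice. Neither registry may learn that he is on the other's list. The norms are:

- $p\wedge q\to K_c(p\wedge q)$ and $\neg(p\wedge q)\to K_c\neg(p\wedge q)$;
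- $\neg K_c(\neg p\wedge\neg q)$, $\neg K_aq$ and $\neg K_bp$.

Sharing everything violates them. So does always asking $a$ first and asking $b$ only after a positive answer, because the question itself tells $b$ that $p$.

> **Research Question:** Can we decide whether a goal can be reached by permissible pooling?

The question has two parts.

1. How much interaction can norms about finitely many facts force?
2. How does the answer depend on who can talk to whom?

There is a reason to expect an algorithm. In a finite model, an agent's knowledge of facts can grow only a bounded number of times. Nothing limits the size of messages, so it seems that the idle stretches of a conversation could be cut out.

We show that conversations can indeed be shortened on trees with no path through five agents. On all other trees, obligations and prohibitions to know facts can force the agents to carry out an arbitrary computation. In particular, the problem is decidable on a line of four and undecidable on a line of five. Closing the line into a ring makes it decidable again.

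Section 2 defines protocols and Section 3 their permissibility. Section 4 proves the results. Section 5 discusses earlier work, and Section 6 lists what remains open.

## 2 Theory of Selective Sharing

### 2.1 Static Information

**Definition 2.1 (Language and Models).** For a finite set $\mathcal I$ of agents, the formulas are
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_a\varphi .$$
We write $\hat K_a$ for $\neg K_a\neg$. A *fact* is a formula without modalities. A *model* $M=\langle W,\{R_a\}_{a\in\mathcal I},V\rangle$ has a finite nonempty set of states, equivalence relations $R_a$ and a valuation. Truth is defined as usual, and $M\models\varphi$ means truth at all states.

The *input* of $a$ at $w$ is $R_a[w]$, and $X_a$ is the set of her inputs. A *profile* is an element of $\prod_aX_a$. A *bounded morphism* is a map $g$ between models that preserves atoms and sends each $R_a[w]$ onto $R_a[g(w)]$. Such maps preserve truth.

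### 2.2 Protocols: Sharing Part of What One Knows

Dong's act $a\triangleright b$ transmits all that $a$ knows. With these acts alone, a finite model has only finitely many updates. Here the sender chooses what to say, and knowledge is interpreted over runs as in [11].

A *network* is a connected undirected graph on $\mathcal I$. An *act* $a\triangleright_\mu b$ sends a message $\mu$ from $a$ to a neighbour $b$. One agent, the *initiator*, has the first turn, and each act passes the turn to its receiver.

An agent's *history* is the sequence of acts she has sent or received. Her *view* is her input together with her history. The *transcript* on an edge is the sequence of acts on that edge.

**Definition 2.2 (Protocols).** A protocol $\pi$ names an initiator and assigns a nonempty finite set of options to each view at which an agent has the turn. An option is an act sent by that agent or, for the initiator, *stop*.

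A *partial run* is a profile together with a finite sequence of acts allowed by these options. It is a *run* if the initiator may then stop. We require that no profile admits an infinite sequence of allowed acts.

Thus there are finitely many partial runs, and each can be completed to a run.

**Definition 2.3 (Updated Model).** The states of $M^\pi$ are the pairs $(w,r)$, where $r$ is a run whose profile is that of $w$. Two states are related for $a$ if she has the same view in both. Atoms are evaluated at $w$.

The choice of initiator does not matter. A new initiator can pass the turn to the old one along a fixed path and receive it back at the end, using two reserved messages. The updated model is unchanged up to isomorphism.

**Lemma 2.4 (Exchange).** Suppose two partial runs have the same transcript on a bridge of the network. Then some partial run gives the agents on one side their views from the first, and those on the other side their views from the second. It is a run if both are runs.

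*Proof.* The acts on the bridge cut each sequence into segments, which lie alternately on the two sides. Take the inputs and segments of each side from the corresponding partial run. Every option is then used at a view where it was allowed. ∎

Let $\ell$ be a leaf other than the initiator, and let $\theta$ be a transcript on her edge. Write $A(\theta)$ for the set of inputs with which she is allowed all her acts in $\theta$. In a partial run with transcript $\theta$, her input *may be changed* to any member of $A(\theta)$ without changing any act. As $\theta$ grows, this set can only shrink, and only at her own acts.

We often describe an agent by a nondeterministic program with private memory. Her options at a view are then the moves that the program can make in some execution consistent with that view. Let $\hat M$ be defined like $M^\pi$, but with joint executions in place of runs, and with each agent also seeing her own private choices.

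**Lemma 2.5 (Private Choices).** Forgetting private choices is a surjective bounded morphism from $\hat M$ to $M^\pi$.

*Proof.* An agent's choices affect the others only through her acts. Given a run, we can therefore pick an execution of each program separately, consistent with that agent's view, and obtain a joint execution. This proves surjectivity. It also lets an agent keep her choices when we pass to another run in which she has the same view. ∎

**Example 2.6 (Two Watch Lists, Cont'd).** Let the bank choose which registry to ask first, and ask the other only after a positive answer. A registry that is asked may have been asked first. A registry that is not asked learns only a negative fact. All the norms of Example 1.1 hold.

## 3 Permissible Protocols

### 3.1 Permission to Share: Ideal Transitions

Following [10], a *deontic model* is a model with a nonempty symmetric relation $O\subseteq\bigcup_aR_a$ of *ideal transitions*. We use the condition $R_b[w]\cap O[w]\ne\emptyset$, which Dong displays for permission to know and applies to sharing in the examples.

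**Definition 3.1 (Permissibility).** A protocol $\pi$ is *permissible* if, at every state $(w,r)$ of $M^\pi$, every agent considers possible some $(w',r')$ with $w'\in O[w]$.

Cutting $r'$ short shows that the agent also had an ideal transition after each earlier act that she received. So every act is permitted, and so is learning that the conversation is over.

**Definition 3.2 (The Pooling Problem).** For a network $N$, an instance of $\mathrm{Pool}(N)$ is a deontic model $M$ and a goal formula $\gamma$. The question is whether some permissible protocol $\pi$ on $N$ satisfies $M^\pi\models\gamma$.

### 3.2 Obligations and Prohibitions to Know

For facts $\alpha$ and $\beta$, we call $\alpha\to K_a\beta$ an *obligation* and $\alpha\to\hat K_a\beta$ a *prohibition*. The latter forbids $a$ to know $\neg\beta$ when $\alpha$ holds. Ideal transitions and prohibitions can simulate each other.

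**Proposition 3.3.** Fix a network.

1. From a deontic model and a goal one can compute a model $M$ on the same frame and a formula $\Phi$ such that $M^\pi\models\Phi$ iff $\pi$ is permissible and reaches the goal.
2. From a model $M$ and finitely many obligations and prohibitions one can compute a deontic model $M'$ with the following property. Some protocol on $M$ satisfies all these norms iff some permissible protocol on $M'$ satisfies the obligations.

*Proof.* (1) Name each state $w$ by a fresh atom $p_w$. Conjoin the goal with all the formulas $p_w\to\hat K_a\bigvee_{w'\in O[w]}p_{w'}$.

(2) Let the prohibitions be $\alpha_i\to\hat K_{a_i}\beta_i$ for $1\le i\le k$. The states of $M'$ are the triples $(w,t,i)$ with $t\in\{0,1\}^{\mathcal I}$ and $0\le i\le k$. Agent $a$ sees $R_a[w]$ and the bit $t_a$. Atoms are evaluated at $w$.

Let $t^a$ be $t$ with every bit except $t_a$ flipped. Let $O$ be the symmetric closure of the following links:

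- a loop at each $(w,t,0)$;
- for each $i\ge1$ and each agent $a$, a link from $(w,t,i)$ to $(w',t^a,0)$ for every $w'\in R_a[w]$, where we require $w'\models\beta_i$ if $a=a_i$ and $w\models\alpha_i$.

Suppose a protocol satisfies the norms on $M$, and run it on $M'$ ignoring the bits. The obligations still hold. Each agent keeps an ideal transition: use the loop, the witness of the prohibition, or $w'=w$, as appropriate.

Conversely, take a permissible protocol on $M'$ that satisfies the obligations. At $(w,t,i)$ with $i\geq 1$, agent $a_i$ can use only the links made for her, since the others change her bit. Hence prohibition $i$ holds there. No agent sees the last coordinate, so it holds everywhere. Let each agent choose her bit privately, and apply Lemma 2.5. ∎

## 4 Undecidability and Decidability

**Theorem 4.1.** Let $N$ be a tree.

1. If $N$ has a path through five agents, then $\mathrm{Pool}(N)$ is $\Sigma^0_1$-complete. This holds even for goals that are conjunctions of obligations.
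2. Otherwise $\mathrm{Pool}(N)$ is decidable.

Membership in $\Sigma^0_1$ is immediate, since a protocol can be given and checked through its finite set of partial runs. Section 4.1 proves hardness, and Section 4.2 proves the second part.

### 4.1 A Line of Five Agents

#### The source problem

A *trellis automaton* consists of a finite set $\Gamma$, subsets $\Sigma,F\subseteq\Gamma$ and a function $f:\Gamma^2\to\Gamma$. It repeatedly replaces a word $g_0\dots g_h$ by $f(g_0,g_1)\dots f(g_{h-1},g_h)$. A nonempty word over $\Sigma$ is accepted if the last remaining symbol is in $F$.

Whether some word is accepted is undecidable [9], and in fact $\Sigma^0_1$-hard. We recall the argument. Post's correspondence problem reduces to asking whether two linear grammars generate a common nonempty word. We may assume that all rules have the form $B\to\sigma$, $B\to\sigma C$ or $B\to C\sigma$. Give a word the symbol consisting of its first letter, its last letter and the set of nonterminals that generate it. For words of length at least two, this is a function of the symbols of the two longest proper subwords. Let $\Sigma$ consist of the symbols of single letters, and accept when both start symbols are present.

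Fix a trellis automaton. We mark its rows with *phases* $0,1,2,3,1,2,3,\dots$, and write $\operatorname{next}(k)$ for the phase following $k$. Note that $\operatorname{next}(\operatorname{next}(k))\ne k$ for every $k$.

**Definition 4.2 (Questions and Triangles).** The set $Q$ contains two kinds of *questions*:

- an *initial* question for each $g\in\Sigma$, with symbol $g$ and phase $0$;
- a question $(g_{-1},g_{+1},k)$ for all $g_{-1},g_{+1}\in\Gamma$ and each phase $k$, with symbol $f(g_{-1},g_{+1})$ and phase $\operatorname{next}(k)$.

For $d=\pm1$, write $q'\prec_dq$ if $q=(g_{-1},g_{+1},k)$ and $q'$ has symbol $g_d$ and phase $k$. A question is *accepting* if its symbol is in $F$.

A *triangle* of height $h$ is an array of questions $q_{k,i}$, for $0\le k\le h$, $|i|\le h-k$ and $i\equiv h-k\pmod 2$. We require that row $0$ is initial, that $q_{h,0}$ is accepting, and that $q_{k-1,i+d}\prec_dq_{k,i}$ for $k\ge1$ and $d=\pm1$.

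A triangle of height $h$ exists iff the automaton accepts a word of length $h+1$.

#### The model and the norms

The network is
$$s_0\;-\;c_0\;-\;m\;-\;c_1\;-\;s_1 .$$
For $j\in\{0,1\}$, *side $j$* consists of the *server* $s_j$ and the *client* $c_j$, and $\bar\jmath=1-j$. Agent $m$ is the *broker*. The states are all combinations of the following inputs, each named by an atom.

- The broker has an input $\delta=\pm1$. Put $d_0=\delta$ and $d_1=-\delta$.
- Client $c_j$ has an input $z_j\in\{\mathsf{work}\}\cup Q_*$, where $Q_*=Q\cup\{*\}$. She is *working* if $z_j=\mathsf{work}$, and *auditing* otherwise.
- Server $s_j$ has an input $y_j\in Y=\{+,-,\bot\}\cup\{q^+,q^-:q\in Q\}$.

Each $q\in Q_*$ determines a partition of $Y$:
$$\Pi_q=\big\{\{+,q^+\},\ \{-,q^-\},\ \text{rest}\big\}\quad(q\in Q),\qquad \Pi_*=\big\{\{+,-\},\ \text{rest}\big\}.$$
The *rest cell* holds all remaining elements, and always contains $\bot$.

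Let $\mathsf{wk}_j$ say that $c_j$ is working, and let $\mathsf{wk}=\mathsf{wk}_0\wedge\mathsf{wk}_1$. The fact $\mathsf{clash}$ says that, for some $j$ and some $q,q'\in Q$, we have $y_j=q^-$ and one of the following:

- $y_{\bar\jmath}=q'^-$;
- $y_{\bar\jmath}=q'^+$, and $q'\prec_{d_j}q$ fails.

The norms are as follows, for both values of $j$.

- **(N1)** $z_j=q\wedge y_j\in C\to K_{c_j}(y_j\in C)\wedge\hat K_{c_j}(y_j=y)$, for $q\in Q_*$ and $y\in C\in\Pi_q$.
- **(N2)** $\hat K_{s_j}\neg\mathsf{wk}_j$.
- **(N3)** $\mathsf{wk}_j\to\hat K_{c_j}(\mathsf{wk}\wedge y_{\bar\jmath}={+}\wedge d_j=d)$, for $d=\pm1$.
- **(N4)** $\mathsf{wk}\wedge y_0,y_1\in\{+,-\}\to K_m(\mathsf{wk}\to y_0\ne\bot\wedge y_1\ne\bot\wedge\neg\mathsf{clash})$.
- **(N5)** $\mathsf{wk}\wedge y_j=q^-\wedge y_{\bar\jmath}={+}\to\hat K_m\big(\mathsf{wk}\wedge(y_j=\bot\vee\bigvee_{q'\in Q}y_{\bar\jmath}=q'^+)\big)$, for non-initial $q\in Q$.
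- **(N6)** $\mathsf{wk}_0\wedge y_0={+}\wedge\neg\mathsf{wk}_1\to K_{c_1}(\mathsf{wk}_0\to y_0\ne\bot)\wedge\hat K_{c_1}\big(\mathsf{wk}_0\wedge\bigvee_{q\text{ accepting}}y_0=q^+\big)$.

Each is equivalent to a conjunction of obligations and prohibitions.

Informally, (N1) and (N2) make each client put exactly one question to her server. By (N4) and (N5), she can risk a negative answer to a non-initial question only while the broker considers it possible that the other client holds a suitable positive answer. By (N3), she cannot tell whether the other client represents her left or her right neighbour in a triangle. Finally, (N6) forces an accepting question to be possible. A single run contains only two questions, so the computation takes place in what the broker considers possible.

**Proposition 4.3.** If a triangle exists, then some protocol satisfies (N1)–(N6).

*Proof.* Read the positions $i$ of the triangle modulo $2h+2$. A server answers $q\in Q_*$ with the cell of $\Pi_q$ containing her input. The broker initiates the following protocol.

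1. She asks both clients whether they are working. She privately chooses an even position $i_0$ and sets $i_1=i_0+\delta$. Thus $i_{\bar\jmath}=i_j+d_j$.
2. She goes through rounds $k=0,\dots,h$, and may abandon this loop before any round. Round $k$ belongs to the side $j\equiv h-k\pmod 2$. If $c_j$ is working, the broker calls her with the message $(k,i_j)$.
   - If $c_j$ put a question in an earlier round, she replies *halt*.
   - Otherwise, if $q=q_{k,i_j}$ is defined, she may put it to her server. She then replies *go* if the answer is $\{+,q^+\}$, and *halt* if not.
   - If she has put no question, she replies *go*.

   A reply *halt* ends the loop.
3. The broker calls both clients once more. A client who has put no question now puts $*$ if she is working, and $z_j$ if she is auditing. Each client reports whether her one answer was the rest cell. If $c_1$ is auditing, the broker forwards the report of $c_0$ to her.

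We check the norms in turn.

(N1) An auditing client learns the cell of $y_j$ in $\Pi_{z_j}$, and no act depends on $y_j$ in any other way.

(N2) A server sees one question and her own answer. A client auditing that question would give her the same view.

(N3) From the broker, a working $c_j$ receives only the opening call, an initial segment of her round calls, and the closing call. Choose $\delta$ so that $d_j=d$, and choose $i_0$ so that $i_j$ is unchanged. Let the other client work, with $y_{\bar\jmath}=+$, and put no question in the loop. If the broker abandons the loop at the right point, $c_j$ has the same view.

(N4) Under the premise, both reports are "not rest". Take any run with these reports and two working clients. Neither server has input $\bot$. If $y_j=q^-$, then $c_j$ put $q=q_{k,i_j}$ in some round $k$ and halted the loop. The other client cannot have put a question before round $k-1$, since she would have halted at her next call. So either she put $*$ at the end, or she put $q'=q_{k-1,i_j+d_j}$ and received $\{+,q'^+\}$. As $q'\prec_{d_j}q$, there is no clash in either case.

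(N5) If $c_j$ received the rest cell, then $y_j$ may be changed to $\bot$. Otherwise she put $q=q_{k,i_j}$ in a round $k\ge1$. The other client then replied *go* to all her round calls and reported "not rest". She does the same if she puts $q'=q_{k-1,i_{\bar\jmath}}$ in round $k-1$ and $y_{\bar\jmath}=q'^+$.

(N6) About side $0$, an auditing $c_1$ receives only the report. Under the premise it is "not rest", which excludes $y_0=\bot$. The same report arises when $i_0=0$, $y_0=q_{h,0}^+$, and a working $c_0$ puts her question in round $h$. ∎

#### Recovering a triangle

Now let $\pi$ be any protocol satisfying (N1)–(N6), with initiator $m$. States of the model are profiles, so we identify the states of $M^\pi$ with runs.

A transcript $\theta$ on the edge $c_js_j$ *poses* $q\in Q_*$ if three conditions hold:

- it ends with an act of $c_j$;
- $A(\theta)=Y$;
- $A(\theta')\in\Pi_q$ whenever $\theta'$ extends $\theta$ and is the transcript of a run.

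**Lemma 4.4 (Commitment).** In every run, some prefix of the transcript on $c_js_j$ poses some $q\in Q_*$.

*Proof.* We make two observations.

First, for distinct $q,q'\in Q_*$, the only nonempty set that is a union of cells of both $\Pi_q$ and $\Pi_{q'}$ is $Y$. Indeed, we may assume $q\in Q$, and then every cell of $\Pi_q$ meets the rest cell of $\Pi_{q'}$.

Second, suppose $\theta$ is the transcript of a partial run with $z_j=q$. If this is a run, the values of $y_j$ that $c_j$ considers possible form exactly $A(\theta)$, so $A(\theta)\in\Pi_q$ by (N1). In general, $A(\theta)$ is a union of cells of $\Pi_q$. To see this, change $y_j$ to any $y\in A(\theta)$ and complete the run. The final transcript $\theta'$ satisfies $y\in A(\theta')\subseteq A(\theta)$.

Now take any run. By (N2), its transcript is also that of a run with $z_j=q$ for some $q\in Q_*$. So there is a shortest prefix $\theta\nu$ with $A(\theta\nu)\ne Y$. Here $\nu$ is an act of the server, $A(\theta)=Y$, and $A(\theta\nu)$ is a nonempty union of cells of $\Pi_q$.

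Let $\theta'$ be the transcript of any run, and suppose it extends $\theta$. By (N2), it is the transcript of a run with $z_j=q'$ for some $q'\in Q_*$. Cut that run at $\theta$, change $y_j$ to a member of $A(\theta\nu)$, and let the server perform $\nu$. This shows that $A(\theta\nu)$ is also a union of cells of $\Pi_{q'}$. Hence $q'=q$ and $A(\theta')\in\Pi_q$. ∎

An *event* on side $j$ is a history $\epsilon$ of a working $c_j$ that occurs in some partial run, ends with an act to $s_j$, and has a transcript on $c_js_j$ posing a question $q(\epsilon)\in Q$. It inherits the phase of that question, and is initial or accepting if the question is. Its *rank* is the length of its transcript on $mc_j$, which is odd.

A partial run *contains* $\epsilon$ if $c_j$ is working and her history extends $\epsilon$. It *ends at* $\epsilon$ if, moreover, her history equals $\epsilon$. The definitions and Lemma 4.4 give three rules.

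- **(E1)** If a partial run ends at $\epsilon$, then $y_j$ may be changed at will.
- **(E2)** If a run contains $\epsilon$, then $y_j=+$ may be changed to $q(\epsilon)^+$, and $y_j=-$ to $q(\epsilon)^-$.
- **(E3)** Suppose that in a run $c_j$ is working, $y_j=q^+$, and $y_j$ cannot be changed to $\bot$. Then the run contains an event on side $j$ with question $q$, and $y_j$ may be changed to $+$.

Call a partial run *positive* if both clients work and $y_0=y_1=+$. Let $\epsilon$ be an event on side $j$ and $\epsilon'$ an event on side $\bar\jmath$. We say that $\epsilon'$ *$d$-supports* $\epsilon$ if some positive partial run with $d_j=d$ contains $\epsilon'$ and ends at $\epsilon$.

**Lemma 4.5 (Support).** Let $\epsilon$ be an event on side $j$.

1. If $\epsilon'$ $d$-supports $\epsilon$, then $q(\epsilon')\prec_dq(\epsilon)$.
2. Suppose $\epsilon$ is not initial and a positive partial run ends at it. Then some positive partial run that ends at $\epsilon$ and gives $m$ the same view contains an event on side $\bar\jmath$.
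3. If $\epsilon$ is not initial, it has a $d$-support for each $d=\pm1$.

*Proof.* (1) In the witnessing partial run, change $y_j$ to $-$ and complete it. By (E2), the broker considers it possible that both clients work, $y_j=q(\epsilon)^-$ and $y_{\bar\jmath}=q(\epsilon')^+$. By (N4) this is not a clash, so $q(\epsilon')\prec_dq(\epsilon)$.

The same use of (E2) and (N4) shows:

$(\dagger)$ No run with $y_0=y_1=-$ contains an event on each side.

(2) Change $y_j$ to $-$ and complete to a run $r$. By (N4), no run in which both clients work and $m$ has the same view as in $r$ has a server input $\bot$.

By (E2), we may change $y_j$ in $r$ to $q(\epsilon)^-$, and then (N5) applies. So some run $r_1$ gives $m$ the same view as $r$, has two working clients, and has $y_{\bar\jmath}=q'^+$ for some $q'$. In $r_1$, the input $y_{\bar\jmath}$ cannot be changed to $\bot$. By (E3), $r_1$ contains an event $\epsilon'$ on side $\bar\jmath$, and we may change $y_{\bar\jmath}$ to $+$.

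Use Lemma 2.4 to put this side $\bar\jmath$ into $r$. The resulting run has $y_j=-$ and $y_{\bar\jmath}=+$, and contains both events. If $\epsilon'$ came after $\epsilon$, we could cut at $\epsilon'$, change $y_{\bar\jmath}$ to $-$ and complete, contradicting $(\dagger)$. So $\epsilon'$ comes first. Cut at $\epsilon$ and change $y_j$ back to $+$. The broker's view is now the original one.

(3) Complete a partial run ending at $\epsilon$. By (N3), some run contains $\epsilon$ and has two working clients, $y_{\bar\jmath}=+$ and $d_j=d$. Cut it at $\epsilon$, set $y_j=+$, and apply (2). ∎

Supports alone yield only a binary tree of questions. The next lemma closes this tree into a grid.

**Lemma 4.6 (Diamond).** Suppose that, for each $d=\pm1$, a non-initial event $\epsilon_d$ $d$-supports $\epsilon$. Then some event $\epsilon'$ of smaller rank than $\epsilon$ both $(+1)$-supports $\epsilon_{-1}$ and $(-1)$-supports $\epsilon_{+1}$.

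*Proof.* Let $\epsilon$ be on side $j$. Let $r_d$ be a positive partial run with $d_j=d$ that contains $\epsilon_d$ and ends at $\epsilon$. Let $\tau_d$ be its transcript on $mc_j$ at the moment of $\epsilon_d$. Both $\tau_{-1}$ and $\tau_{+1}$ are proper prefixes of the transcript of $\epsilon$ on $mc_j$. Fix $d$ so that $\tau_{-d}$ is a prefix of $\tau_d$.

Cut $r_d$ at $\epsilon_d$ and apply Lemma 4.5(2). We obtain a positive partial run $r'$ that ends at $\epsilon_d$, has $d_{\bar\jmath}=-d$, has transcript $\tau_d$ on $mc_j$, and contains an event $\epsilon'$ on side $j$. Thus $\epsilon'$ $(-d)$-supports $\epsilon_d$. Its rank is at most $|\tau_d|$, which is less than the rank of $\epsilon$.

Next take the longest prefix of $r_{-d}$ whose transcript on $mc_j$ is $\tau_d$. It contains $\epsilon_{-d}$. By Lemma 2.4, we can replace its side $j$ with that of $r'$. The result is positive, has $d_{\bar\jmath}=d$, and contains both $\epsilon'$ and $\epsilon_{-d}$. If $\epsilon'$ comes first, it $d$-supports $\epsilon_{-d}$, as required.

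Otherwise $\epsilon_{-d}$ supports $\epsilon'$, which supports $\epsilon_d$. By Lemma 4.5(1), the phase of $\epsilon_d$ is then two steps after that of $\epsilon_{-d}$. But these two events have the same phase, since both support $\epsilon$. This is impossible. ∎

**Proposition 4.7.** If a protocol satisfies (N1)–(N6), then a triangle exists whose height is at most the largest rank of an event.

*Proof.* Apply (N6) at any run satisfying its premise. It gives a run in which $c_0$ works, $y_0=q^+$ for an accepting $q$, and $y_0$ cannot be changed to $\bot$. By (E3), there is an accepting event $\epsilon_{0,0}$.

We build rows of events $\epsilon_{t,i}$, for $i=-t,-t+2,\dots,t$, such that $\epsilon_{t+1,i+d}$ $d$-supports $\epsilon_{t,i}$. Adjacent members of a row support a common event, so the whole row has one phase. If that phase is $0$, the row is initial and we stop.

Otherwise, Lemma 4.5(3) gives the two ends of row $t+1$. Each interior member $\epsilon_{t+1,i}$ comes from Lemma 4.6, applied to $\epsilon_{t-1,i}$ and its supports $\epsilon_{t,i\pm1}$.

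The ranks of $\epsilon_{0,0},\epsilon_{2,0},\epsilon_{4,0},\dots$ are odd and strictly decreasing. So the construction stops at a row $h$ no greater than the rank of $\epsilon_{0,0}$. By Lemma 4.5(1), the questions $q_{k,i}=q(\epsilon_{h-k,i})$ form a triangle. ∎

*Proof of Theorem 4.1(1).* By Propositions 4.3 and 4.7, the norms can be met on the line iff the automaton accepts a word.

In a larger tree, place our five agents on a path and give every other agent a single input. A protocol on the line is also a protocol on the tree. Conversely, take a protocol on the tree with initiator $m$, and let each of the five agents simulate privately the branches attached to her. These branches have constant inputs. By Lemma 2.4, seeing their internal acts does not change which profiles she considers possible. By Lemma 2.5, the resulting protocol on the line meets the norms.

Proposition 3.3(2) now turns the norms into an instance of $\mathrm{Pool}(N)$. ∎

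**Corollary 4.8.** Let $N$ be a tree with a path through five agents.

1. No computable function of the instance bounds the number of acts needed to solve a solvable instance of $\mathrm{Pool}(N)$.
2. The problem remains undecidable if all runs must follow the same sequence of senders and receivers.

*Proof.* (1) By Proposition 4.7, such a function would bound the length of a shortest accepted word.

(2) In the protocol of Proposition 4.3, reserve a slot for every act that might occur, and fill unused slots with blank messages. The only new information is that a server sees the slot in which she is asked. Let an auditing client choose any slot for her question. Then (N2) still holds, and the other checks are unchanged. Proposition 4.7 already covers all protocols. ∎

### 4.2 Trees of Diameter at Most Three

A tree with at least two agents and no path through five has an edge $uv$ such that every other agent is a leaf attached to $u$ or $v$. Call $u$ and $v$ the *centres*, and use *leaf* only for the other agents. Take $u$ as initiator. The case of a single agent is trivial.

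By Proposition 3.3(1), we must decide whether a given $M$ and $\Phi$ have a *solution*, that is, a protocol with $M^\pi\models\Phi$. We first shorten the conversations with the leaves, and then the one between the centres.

**Definition 4.9 (Normal Protocols).** A protocol is *normal* if the following hold.

- Each leaf $\ell$ receives at most $|X_\ell|$ requests, followed by one label. A *request* is a family of subsets of $X_\ell$, and she answers with any member that contains her input. A *label* is a set of pairs $(x,\psi)$, where $x\in X_\ell$ and $\psi$ is a subformula of $\Phi$. She answers it with a blank.
- Agent $u$ stops exactly when the transcript on $uv$ has no proper extension in any run, and she then stops at once.

**Lemma 4.10.** If there is a solution, there is a normal solution.

*Proof.* The centres simulate a solution $\pi$ in private memory. Suppose the simulated transcript with leaf $\ell$ is $\theta$, and her centre is about to send $\mu$. Let $\mathcal C$ be the family of nonempty sets $A(\theta\mu\nu)$, computed in $\pi$, as $\nu$ ranges over replies. It covers $A(\theta)$. The centre has two ways to continue.

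- She can send the request $\mathcal C$, receive an answer $C$, and record any reply $\nu$ with $A(\theta\mu\nu)=C$.
- If $A(\theta)\in\mathcal C$, she can send nothing and record any reply $\nu$ with $A(\theta\mu\nu)=A(\theta)$.

She chooses freely, with one exception. Once a request to $\ell$ has been answered with the whole current set $A(\theta)$, she uses the second way for $\ell$ whenever it is available. Thus all answers but at most one strictly shrink this set, and there are at most $|X_\ell|$ requests.

When $\pi$ would stop, $u$ sends labels to her leaves and a reserved closing message to $v$. Then $v$ sends labels to her leaves and returns that message, and $u$ stops. If the simulated transcript with $\ell$ is $\theta$, her label contains $(x,\psi)$ iff $\psi$ holds at all states of $M^\pi$ where she has view $(x,\theta)$. This protocol is normal.

The input of $\ell$ always stays in $A(\theta)$, so every execution simulates a run of $\pi$ at the same state. This defines a map $g:\hat M\to M^\pi$ with three properties.

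(a) For every agent $a$ and state $e$ of $\hat M$, every state in $R_a[g(e)]$ is the image of a state in $R_a[e]$. On the edges at $a$, repeat the simulation choices of $e$. On the other edges, omit exactly the requests whose replies do not shrink $A(\theta)$.

(b) States related for a centre have related images, since she sees her simulated history.

(c) States related for a leaf $\ell$ have images that agree on all subformulas $K_\ell\psi$ of $\Phi$, since she sees her input and label.

By induction, $e$ and $g(e)$ satisfy the same subformulas of $\Phi$. If $K_a\psi$ fails at $g(e)$, use (a). If it holds there, use (b) or (c). Hence $\hat M\models\Phi$, and Lemma 2.5 completes the proof. ∎

In a normal protocol, the *record* of a centre consists of her input and the transcripts of her leaves. Records range over a finite set computable from $M$ and $\Phi$.

The transcripts on $uv$ form a finite tree. For a node $\tau$, let $S_u(\tau)$ and $S_v(\tau)$ be the sets of records that occur immediately after its last act. At the root, take the initial records. Put
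$$\mathcal R(\tau)=\{(S_u(\tau'),S_v(\tau')):\tau'\text{ is a maximal node extending }\tau\}.$$
The *type* of $\tau$ consists of the parity of its length, $S_u(\tau)$, $S_v(\tau)$ and $\mathcal R(\tau)$. The number $T$ of possible types is finite and computable.

**Lemma 4.11.** Whether a normal protocol is a solution depends only on the value of $\mathcal R$ at the root.

*Proof.* From that value, form a model whose states are the tuples $(w,S,S',\xi,\xi')$ with $(S,S')\in\mathcal R$, $\xi\in S$ and $\xi'\in S'$. We require that the centres' inputs at $w$ are those in the records, and that each leaf's input lies in $A(\theta)$ for her recorded transcript $\theta$. These sets $A(\theta)$ are fixed by Definition 4.9.

Agent $u$ sees $(S,S',\xi)$, agent $v$ sees $(S,S',\xi')$, and each leaf sees her input and transcript. By Lemma 2.4, any two records that occur with one maximal transcript occur together, and with any compatible leaf inputs. The same lemma lets a centre keep her whole view while the other record and the leaf inputs vary. So the natural map from $M^\pi$ to this model is a surjective bounded morphism. ∎

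**Lemma 4.12.** If there is a normal solution, there is one whose tree of transcripts on $uv$ has depth and branching at most $T$.

*Proof.* Take a normal solution whose tree has the fewest nodes.

Suppose a node $\tau$ and a proper extension $\tau'$ have the same type. On reaching $\tau$, let each centre privately choose one of her histories at $\tau'$ that has her present record, and continue as if it were her history. By Lemma 2.4, the two chosen histories and the actual leaf inputs belong to a partial run at $\tau'$. Every partial run that has just reached $\tau'$ arises in this way, because the sets of records agree. So the subtree at $\tau$ is replaced by the one at $\tau'$. The protocol stays normal and $\mathcal R$ at the root is unchanged. By Lemma 4.11, this contradicts minimality.

Suppose instead that two siblings $\tau$ and $\tau'$ have the same type. Let the sender move to $\tau'$ whenever she would have moved to $\tau$, adopting a history at $\tau'$ with her present record. The receiver's new history also occurs at $\tau'$, by Lemma 2.4. This deletes the subtree at $\tau$ and again preserves normality and $\mathcal R$ at the root, a contradiction.

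So types are distinct along each branch and among siblings. ∎

*Proof of Theorem 4.1(2).* Rename each message on $uv$ by the index of the child it leads to. By Lemmas 4.10 and 4.12, if a solution exists, then one exists whose run lengths and message alphabets have computable bounds. There are finitely many such protocols, and each can be checked. ∎

### 4.3 Other Networks

We use the following known result [4, 6], which rests on [5]. On a two-connected network with at least three agents, every function $G$ of finite private inputs has a protocol with finitely many rounds and coin tosses in which all agents learn its value. Moreover, the distribution of each agent's view, including her coins, depends only on her input and that value. Such a protocol can be run in turns along a fixed tour of the network.

**Proposition 4.13.** If $N$ is two-connected and has at least three agents, then $\mathrm{Pool}(N)$ is decidable.

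*Proof.* Take $M$ and $\Phi$ as in Proposition 3.3(1). Let $L_a$ be the power set of the set of subformulas $K_a\psi$ of $\Phi$. A *table* $\Lambda$ assigns to each profile $x$ a nonempty set $\Lambda(x)\subseteq\prod_aL_a$. The model $M_\Lambda$ has states $(w,\lambda)$, where $\lambda\in\Lambda(x)$ for the profile $x$ of $w$. Agent $a$ sees her input and $\lambda_a$.

There are finitely many tables. It therefore suffices to show that a solution exists iff $M_\Lambda\models\Phi$ for some $\Lambda$.

Given a solution, label each view of $a$ with the subformulas $K_a\psi$ true there. Let $\Lambda(x)$ collect the tuples of labels that occur with $x$, choosing arbitrarily for profiles of no state. Equal views have equal labels, and every state whose label contains $K_a\psi$ satisfies $\psi$. Induction on subformulas gives $M_\Lambda\models\Phi$.

Conversely, given $\Lambda$, let $n=|\prod_aL_a|$ and fix surjections $g_x:\mathbb Z_n\to\Lambda(x)$. Each agent privately chooses $t_a\in\mathbb Z_n$ and $\kappa_a\in L_a$. The agents then privately compute
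$$G=(\lambda_a\mathbin{\triangle}\kappa_a)_{a\in\mathcal I},\qquad\text{where }\lambda=g_x\Big(\sum_at_a\Big)$$
and $\triangle$ is symmetric difference. Agent $a$ recovers $\lambda_a$.

Every state of $M_\Lambda$ that she cannot distinguish from the actual one is obtained, with the same value of $G$, by changing only the other agents' inputs and choices. By privacy, her view is possible there too. So $\hat M$ maps onto $M_\Lambda$ by a bounded morphism, and Lemma 2.5 applies. ∎

## 5 Related Work

### 5.1 Permission to Know

Ideal transitions and permissible sharing are due to Dong [10], who draws on work on privacy policies [2] and permitted announcements [3]. These logics evaluate a given communication, while we ask whether a permissible one exists. Our results do not concern the satisfiability problems of Dong's logics. Prohibitions are a possibilistic form of secrecy [12], familiar from the Russian cards problem [17].

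### 5.2 Planning and Synthesis

Epistemic planning is undecidable [7], even without postconditions and with preconditions of modal depth one [1]. There the instance supplies the available actions, and these can encode a machine. In our problem the instance places no restriction on messages. The epistemic gossip problem also admits goals of ignorance [8], but its callers exchange everything they know.

Distributed synthesis is undecidable for temporal [15] and for epistemic-temporal specifications [16]. Those specifications constrain unbounded behaviour over given finite alphabets. Our agents receive one finite input each, and the norms in the lower bound concern only their final, individual knowledge of facts.

### 5.3 Private Computation and Methods

Kushilevitz [13] characterises the privately computable functions of two parties. Bläser et al. [6] and Beimel [4] study incomplete networks, and Beimel reduces the general question to trees. In that setting the function determines which inputs must remain indistinguishable. Dong's permission asks only that some ideal transition survive, and which one survives may depend on the run. Norms (N2) and (N5) use this freedom.

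Lemma 2.4 is the rectangle property of communication protocols, and Lemma 4.4 adapts the first-informative-message argument used in two-party privacy [13]. Counting phases modulo three comes from the simulation of synchronous cellular automata by asynchronous ones [14]. The labels in Sections 4.2 and 4.3 are a form of filtration.

## 6 Conclusions

On tree networks, the existence of a permissible pooling protocol is decidable exactly when no path passes through five agents. Beyond that boundary, any proposed protocol can still be checked, but no sound, recursively axiomatised proof system can certify every case in which compliance is impossible. The number of acts needed has no computable bound, although each agent learns a new fact only boundedly often.

Three questions remain open here. We have not classified the networks that are neither trees nor two-connected. For trees of diameter at most three, we have not determined the exact complexity, nor treated the variant in which the order of speakers must be fixed. Finally, we do not know whether undecidability persists when every goal only requires an agent to know *whether* a fact holds.

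## References

[1] A. Achilleos. An undecidability proof for the plan existence problem. arXiv:2604.22736, 2026.

[2] G. Aucher, G. Boella and L. van der Torre. Privacy policies with modal logic: the dynamic turn. *DEON*, 2010.

[3] P. Balbiani and P. Seban. Reasoning about permitted announcements. *Journal of Philosophical Logic* 40, 2011.

[4] A. Beimel. On private computation in incomplete networks. *Distributed Computing* 19, 2007.

[5] M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.

[6] M. Bläser, A. Jakoby, M. Liśkiewicz and B. Manthey. Private computation: k-connected versus 1-connected networks. *Journal of Cryptology* 19, 2006.

[7] T. Bolander and M. B. Andersen. Epistemic planning for single- and multi-agent systems. *Journal of Applied Non-Classical Logics* 21, 2011.

[8] M. C. Cooper, A. Herzig, F. Maffre, F. Maris and P. Régnier. The epistemic gossip problem. *Discrete Mathematics* 342, 2019.

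[9] K. Culik II, J. Gruska and A. Salomaa. Systolic trellis automata: stability, decidability and complexity. *Information and Control* 71, 1986.

[10] H. Dong. Permissible knowledge pooling. arXiv:2404.03418, 2024.

[11] R. Fagin, J. Y. Halpern, Y. Moses and M. Y. Vardi. *Reasoning about Knowledge*. MIT Press, 1995.

[12] J. Y. Halpern and K. R. O'Neill. Secrecy in multiagent systems. *ACM Transactions on Information and System Security* 12, 2008.

[13] E. Kushilevitz. Privacy and communication complexity. *SIAM Journal on Discrete Mathematics* 5, 1992.

[14] K. Nakamura. Asynchronous cellular automata and their computational ability. *Systems, Computers, Controls* 5, 1974.

[15] A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. *FOCS*, 1990.

[16] R. van der Meyden and T. Wilke. Synthesis of distributed systems from knowledge-based specifications. *CONCUR*, 2005.

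[17] H. van Ditmarsch. The Russian cards problem. *Studia Logica* 75, 2003.
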